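# Towards a Short Proof That In-Context Learning Emerges from Generalization: One Topic, One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Hu, Tang and Liu (2025) explain in-context learning (ICL) through a PAC-Bayesian bound on the loss of a next-token predictor under unseen topics. Their proof has two long parts. **(a) Token Dependency** is handled by ghost sequences, total variation and Markov chain concentration. **(b) Training Dynamics** are handled by Fokker–Planck equations, a log-Sobolev inequality and concentration over random splits. We replace (a) by one scalar inequality, which lets an entire topic count as one sample. We replace (b) by Girsanov's formula and data processing. **The theorem is false as printed, so we prove a corrected form**, and give counterexamples that explain each correction. The short proof also yields the optimal rate $1/K$ in the number of topics, with explicit constants and no exponential dependence on the inverse temperature.

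## 1 Introduction

A language model is pre-trained on finitely many topics and then prompted on new ones. The main result of Gong et al. (2025), their Theorem 4.6, bounds the resulting loss in terms of the data, the prompt length and the training process. Its proof first generalizes over sequences and then over topics, analyzing a pair of diffusions at each stage. This suggests two questions:

***(a) Does the dependence between tokens have to be analyzed at all?***

***(b) Can the bound be made uniform in training time without a functional inequality?***

For (a), a token loss $\ell$ is a bounded-above log-likelihood ratio, so $\ell\le S$ and $\mathbb E e^{-\ell}\le1$. Both properties pass to averages under arbitrary dependence, and they suffice for a PAC-Bayesian bound.

For (b), the target bound saturates at a multiple of $e^{8\beta S}$, where $\beta$ is the inverse temperature. If this factor exceeds $K$, a crude estimate already meets the target. Otherwise $\beta S\le\frac18\log K$, and the posterior stays close to its initialization.

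Our contributions are as follows.

**1. A Short Proof.** Three lemmas and a case distinction give the theorem (Appendix A). Only textbook facts are quoted.

**2. A Stronger Bound.** We obtain a $1/K$ rate (Theorem 2), from which the corrected Theorem 4.6 follows (Corollary 3).

**3. Corrections to the Statement.** Section 3.3 lists our departures from the printed theorem, and Section 5 shows what fails without them.

## 2 Related Work

**Generalization for Next-Token Prediction.** Gong et al. build on Y. Zhang et al. (2023) and on the concentration inequality of Paulin (2015). Kavian et al. (2026) give related bounds with an explicit mixing time. We know of no other proof of Theorem 4.6. Two-stage arguments are common in meta-learning (Amit & Meir, 2018), where fast rates in the number of tasks are also known (Riou et al., 2023).

**Fast Rates for the Logarithmic Loss.** The inequality $\mathbb E e^{-\ell}\le1$ is the central condition, whose role in fast rates is well established (T. Zhang, 2006; van Erven et al., 2015; Grünwald & Mehta, 2020). Lemma A.1 is an elementary instance of that theory. Lemma A.2 follows the method of Catoni (2007).

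**Priors for Langevin Dynamics.** Negrea et al. (2019) average over priors trained on random subsets to obtain bounds in expectation. Luo et al. (2022) obtain high-probability bounds by concentration over the subset. We average inside the exponential moment, which makes that concentration step unnecessary.

The factor $e^{8\beta S}$ originates in the log-Sobolev inequality of Li et al. (2020). Harel et al. (2025) showed that data processing alone gives time-uniform bounds, and Maurer et al. (2026) sharpened their result. Inequality (10) below is due to Harel et al. Our addition is to combine it with a coupling and a case distinction, which recovers the gradient-dependent term of Gong et al.

## 3 Problem Setup

**Notations.** We write $D_{\rm KL}$ for relative entropy and $\mathbb E_\mu$ for the average over parameters $\theta\sim\mu$ in $\mathbb R^d$.

### 3.1 Pre-training and ICL Framework

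Topics $w_1,\dots,w_K$ are i.i.d., with $K\ge2$. Given the topics, the sequences $E^{k,n}$, for $k\le K$ and $n\le N$, are independent. Each has $T+1$ tokens from a finite vocabulary and law $\mathbb P(\cdot\mid w_k)$. Its *token losses* are

$$
\ell_t^{k,n}(\theta)=\log\frac{\mathbb P(x^{k,n}_{t+1}\mid x^{k,n}_{1:t},w_k)}{\mathbb P_\theta(x^{k,n}_{t+1}\mid x^{k,n}_{1:t},w_k)},\qquad 1\le t\le T.
$$

Their averages over one sequence, one topic and the whole corpus are $\mathcal L_{E^{k,n}}$, $\mathcal L_{E^k}$ and $\mathcal L_E$. The first-level expected loss is

$$
\mathcal L(\theta,\mathcal W_{\rm pre})=\frac1K\sum_{k}\mathcal L(\theta,w_k),\qquad \mathcal L(\theta,w_k)=\mathbb E[\mathcal L_{E^k}(\theta)\mid w_k].
$$

The two-level expected loss, for prompts of length $T_p$ under a fresh topic, is

$$
\mathcal L(\theta)=\frac1{T_p}\sum_{t=1}^{T_p}\mathbb E_w\mathbb E_{x_{1:t}}D_{\rm KL}\big(\mathbb P(\cdot\mid x_{1:t},w)\,\|\,\mathbb P_\theta(\cdot\mid x_{1:t},w)\big).
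$$

### 3.2 Optimization: Langevin Dynamics

The *Langevin posterior* is the law, given the data, of $\theta_{T'}$ in

$$
d\theta_t=-\big(\nabla F(\theta_t)+\lambda\theta_t\big)dt+\sqrt{2/\beta}\,dB_t,\qquad \theta_0\sim\gamma=\mathcal N(0,\beta^{-1}I).\tag{1}
$$

Here $\lambda\in\{0,1\}$ is the weight decay. Gong et al. use the *empirical drift* $F=\mathcal L_E$ for their first-level bound (their Appendix G.2.2). They use the *averaged drift* $F=\mathcal L(\cdot,\mathcal W_{\rm pre})$ for Theorem 4.6 (their Appendix G.3.2).

The noise in (1) matches their Fokker–Planck equation. Their SDE is printed with noise $\beta^{-1/2}$. That convention, with $\lambda\in\{0,\frac12\}$, changes only numerical constants below.

For any posterior $\mu$, put

$$
\epsilon=\max\{0,\mathbb E_\mu\mathcal L_E\},\qquad \epsilon_{\rm opt}=\mathbb E_\mu\mathcal L_E-\inf_\theta\mathcal L_E(\theta).
$$

If the model contains the true distribution, the infimum is at most $0$, so $\epsilon\le\epsilon_{\rm opt}$.

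### 3.3 Target Statement: The Two-Level Bound

Under Assumptions 1–3 below, Theorem 4.6 of Gong et al. asserts that, with probability at least $1-\delta$,

$$
\mathbb E_\mu\mathcal L=\mathcal O\Big\{\frac{D_{\rm KL}(\mu\|\nu)+\log\frac1\delta}{\sqrt{KT_p}}+U\Big\},\qquad
\mathbb E_\mu\mathcal L=\mathcal O\Big\{\frac{\sigma^2C/K'+\log\frac1\delta}{\sqrt{(K-K')T_p}}+U\Big\}.\tag{2}
$$

Here $\nu$ is a prior, $1\le K'<K$ and $1\le N'<N$ are the sizes of the subsets used to train priors, and

$$
C=\tfrac\beta2e^{8\beta S}\big(1-e^{-T'/e^{8\beta S}}\big),\qquad
U=\sqrt{\frac{\log\frac1\delta}{K(N-N')T}}+\sqrt{\frac{L^2C/N'+\log\frac1\delta}{K(N-N')T}-\epsilon_{\rm opt}}.
$$

We correct or make precise four points.

- **(C1) Training error.** We use $U_+$, which is $U$ with $+\epsilon$ in place of $-\epsilon_{\rm opt}$. For a well-specified model, $+\epsilon_{\rm opt}$ also works.
- **(C2) Lengths.** We require $T_p\le T$, and the hidden constant depends on the lengths. The original constant does so too, through a mixing time (Remark 2).
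- **(C3) Long training.** For the second bound we require $\lambda=1$ or $T'\le e^{8\beta S}$. Weight decay is a hypothesis of the inequality of Li et al. that the original proof invokes.
- **(C4) Posterior.** The second bound concerns the averaged drift, as in the original proof. Training may use all $K$ topics, or withhold $K'\le K/2$ of them.

## 4 Generalization over Topics Follows in One Step

**Summary of the Argument.** We cut the corpus into independent blocks and apply a single PAC-Bayesian inequality. Taking sequences as blocks gives the first-level bound. Taking topics as blocks gives the two-level bound directly. With $n$ blocks and gradients bounded by $G$, the cost of training is

$$
D_n(G)=\begin{cases}\beta G^2T'/n,&\lambda=0,\\ \beta\min\{G^2T'/n,\;G^2,\;S\},&\lambda=1.\end{cases}
$$

Throughout, $0<\delta<1$ and $\nu$ is independent of the data. Each bound holds with probability at least $1-\delta$.

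### 4.1 Sequences as Blocks: The First-Level Expectation

**Assumption 1 (Bounded Loss).** Every token loss is at most $S$, where $S>0$.

**Assumption 2 (Bounded Gradient).** Token losses are twice continuously differentiable, and $\|\nabla\mathcal L_{E^{k,n}}(\theta)\|\le L$ for all $\theta$.

Gong et al. leave smoothness implicit and bound gradients along the trajectory. By continuity this gives a global bound, since $\theta_0$ has full support.

**Theorem 1 (First-Level Expected Loss).** *Under Assumption 1, simultaneously for all posteriors $\mu$,*

$$
\mathbb E_\mu\mathcal L(\theta,\mathcal W_{\rm pre})\le2\epsilon+2(S+2)\frac{D_{\rm KL}(\mu\|\nu)+\log\frac1\delta}{KN}.
$$

*Under Assumptions 1–2, the Langevin posterior with empirical drift satisfies*

$$
\mathbb E_\mu\mathcal L(\theta,\mathcal W_{\rm pre})\le2\epsilon+6(S+2)\frac{D_{KN}(L)+\log\frac1\delta}{KN}.
$$

**Remark 1.** This is the counterpart of Theorem 4.3 of Gong et al., the first half of their main proof. Here it is a by-product and is not used again.

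### 4.2 Topics as Blocks: The Two-Level Expectation

**Assumption 3 (Bounded Expected Gradient).** $\|\nabla\mathcal L(\theta,w)\|\le\sigma$ for all $\theta$ and $w$.

**Theorem 2 (Two-Level Expected Loss).** *Let $T_p\le T$. Under Assumption 1, simultaneously for all posteriors $\mu$,*

$$
\mathbb E_\mu\mathcal L\le\frac T{T_p}\Big[2\epsilon+2(S+2)\frac{D_{\rm KL}(\mu\|\nu)+\log\frac1\delta}{K}\Big].\tag{3}
$$

*Under Assumptions 1–3, the Langevin posterior with averaged drift satisfies*

$$
\mathbb E_\mu\mathcal L\le\frac T{T_p}\Big[2\epsilon+6(S+2)\frac{D_K(\sigma)+\log\frac1\delta}{K}\Big].\tag{4}
$$

*With empirical drift, (4) holds with $L$ in place of $\sigma$.*

**Corollary 3 (Theorem 4.6 of Gong et al., Corrected).** *Let*

$$
\Gamma=\frac{T(4+\log K)}{\sqrt{KT_p}}\le\frac{4T}{\sqrt{T_p}}.
$$

*In the setting of (3),*

$$
\mathbb E_\mu\mathcal L\le6(S+2)\Gamma\,\frac{D_{\rm KL}(\mu\|\nu)+\log\frac1\delta}{\sqrt{KT_p}}+\sqrt{\frac{2ST}{T_p}}\;U_+.\tag{5}
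$$

*In the setting of (4), with averaged drift and under (C3), for all $K'$ and $N'$,*

$$
\mathbb E_\mu\mathcal L\le6(S+2)\Gamma\,\frac{\sigma^2C/K'+\log\frac2\delta}{\sqrt{(K-K')T_p}}+\sqrt{\frac{2ST}{T_p}}\;U_+.\tag{6}
$$

*If $K'\le K/2$ topics are withheld and at least two remain, (6) holds with $\epsilon$ and $\Gamma$ computed from the remaining topics.*

**Remark 2 (Comparison of Constants).** Before passing to $\mathcal O$-notation, Appendix G.3 of Gong et al. has $\log\frac2\delta$ and a prefactor proportional to $S\sqrt{\tau_{\min}}$. Here $\tau_{\min}$ is Paulin's mixing parameter for a chain that they leave unspecified. Their summands are functions of the pair (topic, prefix). This state keeps its topic for $T_p$ steps, so chains started from different topics have disjoint supports for that long, and $\tau_{\min}\ge4T_p$. Likewise, in their first-level step a prefix keeps a random first token for $T$ steps, giving $\tau_{\min}\ge4T$.

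For these chains, our constants therefore depend only on quantities that (2) already hides. When $T_p=T$, we have $\Gamma\le2\sqrt{\tau_{\min}}$, the original dependence. If also $T\le K/(4+\log K)^2$, then $\Gamma\le1$ and the constants depend on $S$ alone.

## 5 Counterexamples

All examples use one construction. Each sequence repeats its first token $x_1$, which is its topic. Given smooth functions $g_t(\theta,x_1)\in[0,1]$, the model assigns probability $e^{-g_t(\theta,x_1)}$ to the correct next token and the rest to a spare symbol. The token loss is then $g_t$, we may take $S=1$, and the two drifts coincide.

Unless stated otherwise, $\delta=\frac14$, $\beta=1$, $T_p=T$, $K'=K/2$, $N=2$ and $N'=1$. For $\xi\sim\mathcal N(0,v)$ with $v\ge1$, note that $\mathbb E\sin^2\xi=(1-e^{-2v})/2>2/5$.

**Observation (1): The Training Error Must Be Added.** Take $g_t=\sin^2\theta$, $T'=0$ and $\nu=\mu=\gamma$. Then $\mathbb E_\mu\mathcal L=\epsilon_{\rm opt}>2/5$. For large $K$ the second radicand in $U$ is negative, and every other term in (2) tends to zero. With $g_t\equiv1$ we have $\epsilon_{\rm opt}=0$ and $\mathcal L=1$, so a misspecified model needs $\epsilon$.

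**Observation (2): Long Prompts Cannot Replace Topics.** Let one topic have probability $1/(2K)$ and loss $\sin^2\theta$, and let the only other topic have loss $0$. With probability at least $1/2$ the rare topic is never sampled. Then $\mu$ is a fixed centered Gaussian of variance at least $1$, which we take as $\nu$, and

$$
\epsilon=\epsilon_{\rm opt}=D_{\rm KL}(\mu\|\nu)=0,\qquad \mathbb E_\mu\mathcal L>\frac1{5K}.
$$

Since $\sigma=L=1$ and $C\le e^8/2$, both braces in (2) are $\mathcal O((KT)^{-1/2})$. The hidden constant must be at least of order $\sqrt{T/K}$, which matches $\Gamma$ up to its logarithm. The rate $1/K$ in Theorem 2 is also optimal.

**Observation (3): Prompt Positions Must Be Trained.** Take $T'=0$ and $\nu=\gamma$. If $T_p>T$, the choice $g_t=\mathbf 1\{t>T\}\sin^2\theta$ gives $\epsilon=0$ and a positive loss independent of $K$. If $T_p\le T$, the choice $g_t=\mathbf 1\{t\le T_p\}\sin^2\theta$ gives $\mathbb E_\mu\mathcal L=(T/T_p)\epsilon$.

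**Observation (4): Memorization Requires (C3) and (C4).** Let $\lambda=0$, let topics be uniform on $\{1,\dots,M\}$ with $M\ge4K$, and take $g_t(\theta,j)=\sin^2(\theta_j/\rho)$ on $\mathbb R^M$. Then $\sigma=L=1/\rho$. Put $T'=s\rho^2$, and let $a_j$ be the fraction of training sequences starting with $j$.

The phase $\varphi=\theta_j/\rho\pmod\pi$ is a diffusion on a circle with potential $a_j\sin^2\varphi$, run for time $s$. As $s\to\infty$ its law converges, uniformly in the initial law, to the density proportional to $\exp(-\beta a_j\sin^2\varphi)$. Given $K$, we can thus choose $\beta$ and then $s$, independently of $\rho$ and $M$, so that the mean loss is at most $1/K$ when $a_j>0$ and at least $2/5$ when $a_j=0$. For every sample,

$$
\epsilon\le1/K,\qquad \mathbb E_\mu\mathcal L\ge1/5.
$$

Yet each of the following makes the right side of (6) $\mathcal O(K^{-1/2})$.

- *Long training without weight decay.* Let $\rho\to\infty$. Then $C$ stays bounded and $\sigma=L\to0$.
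- *Withholding too many topics.* Fix $\rho$ with $T'\le1$, keep the $K$ training topics, and let the number of additional withheld topics tend to infinity.
- *Using $\sigma$ with the empirical drift.* Fix $\rho$ with $T'\le1$, and merge all topics into one whose first token is uniform. Now $\sigma=1/(\rho\sqrt M)$. Let $M,T\to\infty$.

## 6 Conclusion

Once corrected, the two-level bound of Gong et al. needs no decoupling of tokens, mixing estimate or log-Sobolev inequality. Treating each topic as one sample proves it with a better rate. For the empirical drift, our optimization-dependent bound uses $L$, and $\sigma$ cannot be restored in (6). We do not know whether it can be restored if the coefficient of $U_+$ may grow with $T$ even when $T_p=T$.

## References

- R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
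- Z. Gong, X. Hu, H. Tang and Y. Liu. Towards auto-regressive next-token prediction: In-context learning emerges from generalization. ICLR, 2025. arXiv:2502.17024.
- P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *JMLR*, 2020.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
- I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- M. Kavian, A. Zaidi and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.
- J. Li, X. Luo and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.
- X. Luo, B. Luo and J. Li. Generalization bounds for gradient methods via discrete and continuous prior. NeurIPS, 2022.
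- A. Maurer, E. Mirzaei and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. ICML, 2026.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
- C. Riou, P. Alquier and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.
- G. Roberts and R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
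- Y. Zhang, F. Zhang, Z. Yang and Z. Wang. What and how does in-context learning learn? arXiv:2305.19420, 2023.

## Appendix A: Proof of Theorems

### A.1 Standard Facts and Three Lemmas

We quote only the following facts.

- **Change of measure.** For bounded measurable $h$, $\mathbb E_\mu h\le D_{\rm KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$.
- **Data processing.** Applying the same Markov kernel to two laws does not increase their relative entropy.
- **Girsanov's formula** (Karatzas & Shreve, 1991, §3.5). Let two diffusions have the same initial law, noise $\sqrt{2/\beta}\,dB_t$, and locally Lipschitz drifts $b,b'$ of linear growth, with $b-b'$ bounded. The relative entropy of their path laws is $\frac\beta4\int_0^{T'}\mathbb E\|(b-b')(\theta_t)\|^2dt$, where $\theta_t$ follows the first diffusion.
- **Gibbs invariance** (Roberts & Tweedie, 1996). If $\lambda=1$ and $F$ is bounded and twice continuously differentiable with bounded gradient, then $\pi\propto e^{-\beta F}\gamma$ is invariant for (1).

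Put $\eta=1/(S+2)$.

**Lemma A.1 (Averages of Token Losses).** *Fix $\theta$, and let $Z$ be an average of token losses, however dependent. Then*

$$
\mathbb E\exp\big(\eta(\tfrac12\mathbb EZ-Z)\big)\le1.
$$

*The same holds conditionally on the topics.*

*Proof.* Given its topic and prefix, a token loss satisfies $\mathbb Ee^{-\ell}=\sum_{x:\mathbb P(x)>0}\mathbb P_\theta(x)\le1$. Convexity gives $\mathbb Ee^{-Z}\le1$. Since also $Z\le S$, the variable $Z$ is integrable. Writing $\phi(z)=e^{-z}-1+z$, we get $\mathbb E\phi(Z)\le\mathbb EZ$.

We claim that $\phi(\eta z)\le\frac\eta2\phi(z)$ for $z\le S$.

- For $z\le0$, the series $\phi(z)=\sum_{j\ge2}|z|^j/j!$ gives $\phi(\eta z)\le\eta^2\phi(z)$, and $\eta\le\frac12$.
- For $0\le z\le S$, the inequality $\tanh(z/2)\le z/2$ gives $e^{-z}\ge\frac{2-z}{2+z}$. Thus $\phi(z)\ge\frac{z^2}{2+z}\ge\eta z^2$, whereas $\phi(\eta z)\le\eta^2z^2/2$.

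Therefore

$$
\mathbb Ee^{-\eta Z}=1-\eta\mathbb EZ+\mathbb E\phi(\eta Z)\le1-\tfrac\eta2\mathbb EZ\le e^{-\eta\mathbb EZ/2}.\qquad\square
$$

Now suppose the data form $n$ independent blocks of equal size. Let $Z_i(\theta)$ be the average token loss in block $i$, so that $\mathcal L_E=\frac1n\sum_iZ_i$. Put $R(\theta)=\mathbb E\mathcal L_E(\theta)$. Fix $0\le m<n$, and let $\mathbb E_J$ denote the average over all $m$-element subsets $J$ of $\{1,\dots,n\}$.

**Lemma A.2 (PAC-Bayes Averaged over Splits).** *Suppose each prior $\nu_J$ depends only on the blocks in $J$. With probability at least $1-\delta$, for all $\mu$,*

$$
\mathbb E_\mu R\le2\mathbb E_\mu\mathcal L_E+2(S+2)\frac{\mathbb E_JD_{\rm KL}(\mu\|\nu_J)+\log\frac1\delta}{n-m}.\tag{7}
$$

*Proof.* Let $h_J=\eta\sum_{i\notin J}(\frac12\mathbb EZ_i-Z_i)$ and $W=\mathbb E_J\mathbb E_{\nu_J}e^{h_J}$. The blocks outside $J$ are independent of one another and of $\nu_J$. Lemma A.1 and Tonelli's theorem give $\mathbb EW\le1$. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$.

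For fixed data $h_J$ is bounded, since each token loss lies between $\log\mathbb P(x_{t+1}\mid x_{1:t},w)$ and $S$. Change of measure and concavity of the logarithm give

$$
\mathbb E_\mu\mathbb E_Jh_J\le\mathbb E_JD_{\rm KL}(\mu\|\nu_J)+\log W.
$$

Each index lies outside a fraction $(n-m)/n$ of the subsets. Hence $\mathbb E_Jh_J=\eta(n-m)(\frac12R-\mathcal L_E)$, and (7) follows. $\square$

**Lemma A.3 (Two Priors).** *Let $F=\frac1n\sum_if_i$, where each $f_i$ is bounded and twice continuously differentiable, with $\|\nabla f_i\|\le G$. Let $\mu$ be the law of $\theta_{T'}$ in (1). For $m\ge1$, let $\nu_J$ be the corresponding law for $F_J=\frac1m\sum_{i\in J}f_i$. Then*

$$
\mathbb E_JD_{\rm KL}(\mu\|\nu_J)\le\frac{\beta G^2T'}{4m}.\tag{8}
$$

*If $\lambda=1$ and $F\le S$, then also*

$$
D_{\rm KL}(\mu\|\gamma)\le\beta\min\{G^2,\;S-\mathbb E_\mu F\}.\tag{9}
$$

*Proof.* At every $\theta$, the variance formula for sampling without replacement gives

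$$
\mathbb E_J\|\nabla F_J-\nabla F\|^2=\frac{n-m}{m(n-1)}\cdot\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\frac{G^2}m.
$$

By data processing and Girsanov's formula,

$$
D_{\rm KL}(\mu\|\nu_J)\le\frac\beta4\int_0^{T'}\mathbb E\|(\nabla F_J-\nabla F)(\theta_t)\|^2dt.
$$

The law of $\theta_t$ does not involve $J$, so averaging proves (8).

For (9), invariance of $\pi$ and data processing give $D_{\rm KL}(\mu\|\pi)\le D_{\rm KL}(\gamma\|\pi)$. Substitute $\log\frac{d\pi}{d\gamma}=-\beta F+\text{const}$. The constants cancel, leaving

$$
D_{\rm KL}(\mu\|\gamma)\le\beta(\mathbb E_\gamma F-\mathbb E_\mu F).\tag{10}
$$

This is at most $\beta(S-\mathbb E_\mu F)$. Next let $\xi_t$ solve (1) with $F=0$, using the same initial point and Brownian motion. Then $\xi_{T'}\sim\gamma$, and

$$
\|\theta_{T'}-\xi_{T'}\|=\Big\|\int_0^{T'}e^{-(T'-t)}\nabla F(\theta_t)\,dt\Big\|\le G.
$$

As $F$ is $G$-Lipschitz, the right side of (10) is also at most $\beta G^2$. $\square$

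### A.2 Proof of Theorems 1 and 2

For Theorem 1, condition on the topics and take the $n=KN$ sequences as blocks. Then $R=\mathcal L(\cdot,\mathcal W_{\rm pre})$. Set $f_i=Z_i$ and $G=L$.

For Theorem 2, take $n=K$ blocks, each consisting of a topic and its sequences. Then $R$ is the average over $t\le T$ of the nonnegative terms whose average over $t\le T_p$ is $\mathcal L$. Hence $\mathcal L\le(T/T_p)R$. For the averaged drift, set $f_k=\mathcal L(\cdot,w_k)$ and $G=\sigma$. For the empirical drift, set $f_k=Z_k$ and $G=L$.

The first bound of each theorem is (7) with $m=0$. For the second, it suffices to show

$$
\mathbb E_\mu R\le2\epsilon+6(S+2)\frac{D_n(G)+\log\frac1\delta}{n}.\tag{11}
$$

Which term attains $D_n(G)$ does not depend on the data, so we may choose the prior accordingly.

- If $D_n(G)=\beta G^2T'/n$, use (7) and (8) with $m=\lceil n/2\rceil$, noting that $n-m\ge n/3$.
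- If $D_n(G)=\beta G^2$, use (7) and (9) with $m=0$ and prior $\gamma$.
- If $D_n(G)=\beta S$, the same choice proves (11) whenever $\mathbb E_\mu F\ge0$. This always holds for the averaged drift.

In the last case it remains to treat $F=\mathcal L_E$ with $\mathbb E_\mu F<0$. Inserting (9) into (7) gives $\mathbb E_\mu F$ the coefficient $2-2(S+2)\beta/n$. If this coefficient is nonnegative, discard the term. Otherwise the right side of (11) exceeds $S\ge R$. $\square$

### A.3 Proof of Corollary 3

Put $A=e^{8\beta S}$. Since $1-e^{-u}\ge\frac12\min\{u,1\}$ for $u\ge0$, we have $4C\ge\beta\min\{T',A\}$. Under (C3) there are three cases.

- If $T'\le A$, then $D_K(\sigma)\le\beta\sigma^2T'/K\le4\sigma^2C/K$.
- If $T'>A\ge K$, then $\lambda=1$ and $D_K(\sigma)\le\beta\sigma^2\le4\sigma^2C/K$.
- If $T'>A$ and $A<K$, then $\lambda=1$ and $D_K(\sigma)\le\beta S<\frac18\log K$.

As $\log2>\frac18$, it follows for every $1\le K'\le K$ that

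$$
D_K(\sigma)+\log\tfrac1\delta\le(4+\log K)\big(\sigma^2C/K'+\log\tfrac2\delta\big).\tag{12}
$$

Insert (12) into (4), and use

$$
\frac T{T_p}\cdot\frac{4+\log K}K=\frac\Gamma{\sqrt{KT_p}}\le\frac\Gamma{\sqrt{(K-K')T_p}}.
$$

This gives the first term of (6). The same identity applied to (3) gives the first term of (5).

For the second term, recall that $\mathcal L\le S$ and that $\min\{S,a+b\}\le\sqrt{Sa}+b$ for $a,b\ge0$. Take $a=2\epsilon T/T_p$ and use $\sqrt\epsilon\le U_+$. The bound on $\Gamma$ follows from $4+\log K\le4\sqrt K$.

Finally, if $K'\le K/2$ topics are withheld, apply (4) and (12) to the remaining $K-K'\ge K'$ topics. The identity above then gives the denominator $\sqrt{(K-K')T_p}$ exactly. $\square$
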